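# THE OPTIMAL RATE OF STRONG CONVERGENCE OF PROJECTED SUBGRADIENT METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity and forcing techniques make subgradient methods converge in norm to a selected minimizer, such as the one nearest to the initial point. We determine how fast a deterministic method can approach such a minimizer, for Lipschitz convex objectives on bounded closed convex subsets of an infinite-dimensional Hilbert space. The answer depends on a stability modulus $\omega$ of the selected minimizer, which always exists for the nearest one. Up to absolute constant factors in cost and accuracy, reaching the distance $\omega(t)$ takes $\sum_{i\ge0}(\omega(2^it)/2^it)^2$ subgradient evaluations in the worst case. We also give a single ε-subgradient method that knows a Lipschitz constant and a diameter bound, but neither $\omega$ nor the optimal value. It attains this bound up to a factor depending only on $\gamma$ when $\omega(t)/t^\gamma$ is nonincreasing for some $\gamma<1$, and up to a factor of order $(\log\log(1/t))^2$ for every $\omega$. It converges linearly when $\omega$ is linear near zero.

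**Key Words and Phrases:** Projection, ε-subgradient, strong convergence, minimal norm solution, bilevel optimization, oracle complexity.

**2020 Mathematics Subject Classification:** 90C25, 90C60, 47J25, 65K05.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\varphi:H\to\mathbb R$ be continuous and convex. We study the problem

$$\min_{x\in C}\varphi(x),\tag{1.1}$$

with solution set $S\ne\emptyset$ and optimal value $\varphi^*$. Under suitable conditions, the projected subgradient method $x_{n+1}=P_C(x_n-t_nu_n)$, $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$, converges weakly to a point of $S$ [2].

Two modifications give convergence in norm. The viscosity method adds a vanishing pull towards a fixed anchor [15, 9]. The forcing method, which goes back to [10, 20] and was applied to (1.1) in [3], computes

$$\begin{cases}H_n=\{x:\varphi(x_n)+\langle u_n,x-x_n\rangle\le\varphi^*+\varepsilon_n\},\\ W_n=\{x:\langle x-x_n,x_0-x_n\rangle\le0\},\\ x_{n+1}=P_{C\cap H_n\cap W_n}x_0.\end{cases}\tag{1.2}$$

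Fu and Xu proved the following.

**Theorem 1.1.** [9, Theorem 5.3] *If $\partial_\varepsilon\varphi$ is bounded on bounded sets for each $\varepsilon\geq0$, and $\varepsilon_n\to0$, then the sequence (1.2) converges in norm to $P_Sx_0$.*

Strongly convergent bundle variants are given in [4, 1]. These theorems are qualitative. They leave open how fast the selected solution can be approached in norm, and whether the best speed can be reached without knowing $\varphi^*$ or the conditioning of the problem. We address both questions.

We let the solution be selected by a second convex function $g$, that is, by

$$\min_{x\in S}g(x).\tag{1.3}$$

The main case is $g(x)=\|x-x_0\|$, which selects $P_Sx_0$. Throughout, we assume:

**Assumption N:** $C$ has diameter at most $1$, $x_0\in C$, and $\varphi,g$ are convex and $1$-Lipschitz on $H$.

Other Lipschitz constants and diameters are handled by rescaling. An unbounded $C$ can be intersected with a ball known to contain a solution of (1.3). Let $q$ be such a solution and put

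$$e(x)=\varphi(x)-\varphi^*,\qquad F(x)=\max\{e(x),\,g(x)-g(q)\}.$$

Then $0\le F\le1$ on $C$.

**Definition 1.2.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ such that $\omega(0+)=0$, $\omega(1/16)=1$, and $\omega(t)/t$ is nonincreasing. It is *$\gamma$-regular*, where $0<\gamma<1$, if $\omega(t)/t^\gamma$ is nonincreasing. The class $\mathcal P(\omega)$ consists of the problems satisfying Assumption N and

$$\|x-q\|\le\omega(F(x)),\qquad x\in C.\tag{1.4}$$

We write

$$\kappa(t)=\frac{\omega(t)}t,\qquad K(t)=\sum_{i=0}^\infty\kappa(2^it)^2.$$

The condition $\omega(1/16)=1$ is a normalization that keeps the condition number $\kappa(t)$ at least $16$ for small $t$. When $g=\|\cdot-x_0\|$, every problem satisfying Assumption N belongs to some $\mathcal P(\omega)$, and $\omega$ can be taken regular (Proposition 2.2). Growth conditions, error bounds and source conditions all yield bounds of the form (1.4) (Example 2.3).

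An *oracle call* at $(x,\varepsilon)$ returns $\varphi(x)$, $g(x)$, and one ε-subgradient of each function at $x$. We prove the following for the class $\mathcal P(\omega)$ and $0<t\le1/16$.

- If $\omega$ is known, $O(K(t))$ calls give a point within $\omega(t)$ of $q$ (Theorem 3.2).
- If $H$ is infinite-dimensional, no deterministic method can guarantee the distance $\omega(t)/4$ with $K(t)/768$ calls (Theorem 6.1).
- One method, which knows none of $\omega$, $\varphi^*$ and $g(q)$, reaches the distance $\omega(t)$ with $O_\gamma(K(t))$ calls for every $\gamma$-regular $\omega$. For arbitrary $\omega$ it needs $O(K(t)(\log\log(1/t))^2)$ calls (Theorem 5.3).

For example, if $\omega(t)$ is of order $t^\gamma$ with $0<\gamma<1$, the optimal error after $n$ calls is of order $n^{-\gamma/(2-2\gamma)}$. For comparison, take $\varepsilon_n=0$ in (1.2). The proof of Theorem 1.1 then gives $\sum e(x_n)^2\le1$, and hence the bound $\omega(n^{-1/2})\approx n^{-\gamma/2}$ for the best iterate, with $\varphi^*$ known.

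The closest earlier results concern finding *some* minimizer under a growth condition. Optimal rates for that task are due to Nemirovskii and Nesterov [16] and, for general error bounds, to Wang [21]. Jiang, Tang and Zhang [12] obtain optimal rates without knowing the parameters, under quadratic and Hölder growth of higher order. These methods do not select a minimizer. For (1.3), bounds on the two residuals in $F$ are given in [7, 22], and under Hölderian error bounds in [5]. For smooth objectives, strong convergence together with fast decay of the values is proved in [14]. Measuring accuracy by a stability modulus is classical for linear ill-posed problems [8].

The difficulty with selection is that $F$ cannot be evaluated, even up to an additive constant. Adaptive restart schemes such as [19] keep the better of two candidates, and here one cannot tell which is better. We overcome this by running the forcing method on a set that is *empty*. Its termination proves an upper bound for $g(x)-g(q)$. By (1.4) the cuts become deeper as the iterates move away from $q$, so this proof costs only $O(K(t))$ calls.

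Section 2 collects the tools. Section 3 treats a known modulus. Section 4 contains two forcing procedures, from which the adaptive method is built in Section 5. The lower bound is proved in Section 6, and Section 7 concludes.

## 2. Preliminaries

Recall that $u\in\partial_\varepsilon\Phi(z)$ means $\Phi(x)\ge\Phi(z)+\langle u,x-z\rangle-\varepsilon$ for all $x\in H$. If $\Phi$ is $1$-Lipschitz on $H$, this implies $\|u\|\le1$. Logarithms are to base $2$. The first lemma is immediate from Definition 1.2.

**Lemma 2.1.** *Let $\omega$ be a modulus and let $\lambda\ge1$.*

(i) *The functions $\kappa$ and $K$ are nonincreasing, and $\omega(\lambda t)\le\lambda\omega(t)$, $\kappa(t/\lambda)\le\lambda\kappa(t)$, $K(t/\lambda)\le\lambda^2K(t)$.*

(ii) *For $t\le1$ we have $\kappa(t)\ge1$ and $K(t)\ge\max\{1,\log(1/t)\}$. For $t\le2$ we have $\kappa(t)\ge1/2$.*

(iii) *If $\omega$ is $\gamma$-regular, then $\kappa(\lambda t)\le\lambda^{\gamma-1}\kappa(t)$, $K(\lambda t)\le\lambda^{2\gamma-2}K(t)$, and $\kappa(t)^2\le K(t)\le\kappa(t)^2/(1-4^{\gamma-1})$.*

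**Proposition 2.2.** *Suppose that $x_k\in C$ and $F(x_k)\to0$ imply $x_k\to q$ in norm. Then, for each $\gamma\in(0,1)$, the problem belongs to $\mathcal P(\omega)$ for some $\gamma$-regular $\omega$. The hypothesis always holds for $g=\|\cdot-x_0\|$.*

*Proof.* The function $\omega_0(s)=\sup\{\|x-q\|:x\in C,\ F(x)\le s\}$ is at most $1$ and tends to $0$ with $s$. Put

$$\omega(t)=\min\Big\{1,\ (16t)^\gamma+\sup_{s>0}\omega_0(s)\min\{1,(t/s)^\gamma\}\Big\}.$$

This function majorizes $\omega_0$ and has the required monotonicity properties. The supremum is at most $\omega_0(\sqrt t)+t^{\gamma/2}$, so $\omega(0+)=0$.

Now let $g=\|\cdot-x_0\|$ and $F(x_k)\to0$. By weak lower semicontinuity, each weak cluster point of $(x_k)$ solves (1.3), so it equals $q=P_Sx_0$. Since $\limsup\|x_k-x_0\|\le\|q-x_0\|$, the convergence is strong. □

**Example 2.3.** Let $x\in C$ and $F(x)\le t$, and let $\psi,\chi$ be nondecreasing.

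(a) Suppose $\operatorname{dist}(\cdot,S)\le\psi(e(\cdot))$ on $C$, and $\|s-q\|\le\chi(g(s)-g(q))$ for $s\in S$. Taking $s=P_Sx$ gives
$$\|x-q\|\le\psi(t)+\chi(t+\psi(t)).$$
If $S$ is a singleton, take $\chi=0$. If $g=\|\cdot-x_0\|$, one can always take $\chi(t)=\sqrt{2t}$. For polyhedral data in $\mathbb R^d$ with $q$ unique, both $\psi$ and $\chi$ can be taken linear.

(b) Let $g=\|\cdot-x_0\|$, and assume the variational source condition $\langle x_0-q,\cdot-q\rangle\le\psi(e(\cdot))$ on $C$ (cf. [11]). Then
$$\|x-q\|^2=\|x-x_0\|^2-\|q-x_0\|^2+2\langle x_0-q,x-q\rangle\le2t+2\psi(t).$$

The next lemma is a case of the basic inequality of [9, Lemma 3.1].

**Lemma 2.4.** *Let $\Phi$ be convex and $1$-Lipschitz, let $v,x\in C$, $h>0$ and $u\in\partial_h\Phi(v)$. Then*

$$\|P_C(v-hu)-x\|^2\le\|v-x\|^2-2h(\Phi(v)-\Phi(x))+3h^2.$$

For $a,z\in H$ let $W(a,z)=\{x:\langle x-z,a-z\rangle\le0\}$, so that $W(a,a)=H$. Note that

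$$\|x-a\|^2\ge\|z-a\|^2+\|x-z\|^2,\qquad x\in W(a,z).\tag{2.1}$$

Also, $E\subset W(a,P_Ea)$ for every nonempty closed convex set $E$.

Given $z\in C$ and $u\in\partial_\varepsilon\Phi(z)$, a *forcing step for $\Phi$ with anchor $a$* forms the set

$$E=C\cap W(a,z)\cap\{x:\Phi(z)+\langle u,x-z\rangle\le\varepsilon\}$$

and, if $E\ne\emptyset$, replaces $z$ by $z^+=P_Ea$. This is one step of (1.2).

**Lemma 2.5.** *Let $\Phi$ be convex and $1$-Lipschitz, and suppose that $Z=\{x\in C:\Phi(x)\le0\}$ is contained in $W(a,z)$. Then $Z\subset E$. If $E\neq\emptyset$, then $Z\subset W(a,z^+)$ and*

$$\|z^+-a\|^2\ge\|z-a\|^2+(\Phi(z)-\varepsilon)_+^2.$$

*Proof.* The ε-subgradient inequality gives $Z\subset E$, and $E\subset W(a,z^+)$. Since $z^+\in E$ and $\|u\|\le1$, we have $\|z^+-z\|\ge\Phi(z)-\varepsilon$. Now apply (2.1). □

## 3. A switching viscosity method

Instead of letting the viscosity term vanish, we switch it on whenever $\varphi$ is small enough. The switching rule is of the type introduced by Polyak [18] for functional constraints.

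**Procedure SWITCH$(w,h,m)$.** The data are $w\in C$, $h>0$ and an integer $m\ge1$.

1. Put $v_0=w$ and $v_{i+1}=P_C(v_i-hu_i)$ with $u_i\in\partial_h\varphi(v_i)$, for $0\le i<m$. Let $f=\min_{i<m}\varphi(v_i)$.
2. Put $z_0=w$ and $z_{i+1}=P_C(z_i-hu_i')$ for $0\le i<m$. Here $u_i'\in\partial_h\varphi(z_i)$ if $\varphi(z_i)>f+3h$. Otherwise $u_i'\in\partial_hg(z_i)$, and we call $i$ a *viscosity index*.
3. Return $(w^+,f)$, where $w^+$ has the least value of $g$ among the $z_i$ with viscosity index $i$. If there is no such index, take $w^+=w$.

The procedure makes $2m$ oracle calls, and always $f\ge\varphi^*$. For $g=\|\cdot-x_0\|$ and exact subgradients, a viscosity step moves $z_i$ in the direction of $x_0$.

**Lemma 3.1.** *Let the problem belong to $\mathcal P(\omega)$. If $F(w)\le10h$ and $m>400\kappa(10h)^2$, then:*

(i) *$f\le\varphi^*+2h$;*

(ii) *$g(w^+)\le g(x)+2h$ for every $x\in C$ with $\varphi(x)\le f+h$;*

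(iii) *$F(w^+)\le5h$.*

*Proof.* Put $r=\omega(10h)$. Then $\|w-q\|\le r$ and $4r^2<mh^2$. Summing Lemma 2.4 over the first phase, with $x=q$, gives
$$2mh(f-\varphi^*)\le r^2+3mh^2\le4mh^2.$$
This is (i).

By weak compactness, $g$ has a minimizer $p$ on $\{x\in C:\varphi(x)\le f+h\}$. This set contains $q$, so $g(p)\le g(q)$ and $F(p)\le3h$. Hence $\|w-p\|\le2r$.

Apply Lemma 2.4 with $x=p$ in the second phase. If $i$ is not a viscosity index, then $\varphi(z_i)-\varphi(p)>2h$, and therefore

$$\|z_{i+1}-p\|^2\le\|z_i-p\|^2-h^2.\tag{3.1}$$

The same inequality holds at a viscosity index with $g(z_i)\ge g(p)+2h$. Since $\|w-p\|^2<mh^2$, (3.1) cannot hold for all $i<m$. Thus $g(z_i)<g(p)+2h$ at some viscosity index, which proves (ii).

Finally, $\varphi(w^+)\le f+3h\le\varphi^*+5h$, and $g(w^+)\le g(q)+2h$ by (ii). □

**Theorem 3.2.** *Let $\omega$ be a known modulus and let $0<t\le1$. For every problem in $\mathcal P(\omega)$, at most $808K(t)$ oracle calls suffice to find $y\in C$ with $F(y)\le t$, and hence $\|y-q\|\le\omega(t)$.*

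*Proof.* Let $I\ge0$ be the least integer with $2^It\ge1$. Start from $w=x_0$. For $i=I,I-1,\dots,1$, replace $w$ by the point returned by SWITCH with
$$h=2^it/10,\qquad m=\lfloor400\kappa(2^it)^2\rfloor+1.$$
By Lemma 3.1, this step turns $F(w)\le2^it$ into $F(w)\le2^{i-1}t$. Since $2^it<2$, we have $m\le404\kappa(2^it)^2$. Summing over $i$ gives the bound. □

## 4. Two uses of the forcing method

To dispense with $\omega$, we need to find the right initial stepsize and to check the outcome of SWITCH. Throughout this section the problem belongs to $\mathcal P(\omega)$, but the procedures do not use $\omega$.

Call $(y,\eta)\in C\times(0,\infty)$ a *certified pair* if $g(y)\le g(q)+\eta$. Its *merit* is

$$\mu=e(y)+\eta\ge F(y).$$

Unlike values of $F$, the merits of two pairs can be compared without knowing $\varphi^*$ or $g(q)$.

**4.1. Estimating the merit.** The next procedure doubles a trial decrease $\delta$ of $\varphi$ without discarding the work done so far. It relies on the fact that the distance needed per unit of decrease is monotone in the decrease. This fact is also used for warm starts in [12, Lemma 2.2].

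**Procedure ESTIMATE$(y,\eta,b)$.** Here $b\ge1$ is an integer. Start with $\delta=\max\{\eta,2^{-b}\}$ and $z=y$. Repeat the following $2b$ times, beginning each time with an oracle call at $(z,\delta/4)$.

(a) If $\varphi(z)>\varphi(y)-\delta/2$, make a forcing step for $\Phi=\varphi-\varphi(y)+\delta$ with anchor $y$ and $\varepsilon=\delta/4$.

(b) Otherwise, double $\delta$ and replace $z$ by the projection of $y$ onto $C\cap W(y,2z-y)$.

Stop early if the set to be projected onto is empty. Return the current $\delta$.

**Lemma 4.1.** *Let $(y,\eta)$ be a certified pair with merit $\mu$. If $b>64\kappa(\mu)^2$ and $2^{-b}\le\mu$, then the returned value satisfies*

$$\max\{F(y),\mu/2\}\le\delta\le4\mu.$$

*Proof.* Case (b) occurs only when $\delta/2\le e(y)$. So always $\delta\le\max\{\eta,2^{-b},4e(y)\}\le4\mu$. Since $\delta\ge\eta$, it remains to show that $\delta>e(y)$ at the end.

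Let $Z_\delta=\{x\in C:\varphi(x)\le\varphi(y)-\delta\}$. We claim that $Z_\delta\subset W(y,z)$ throughout. This holds initially, and (a) preserves it by Lemma 2.5. In case (b), if $x\in Z_{2\delta}$, then $(x+y)/2\in Z_\delta\subset W(y,z)$. This means that $x\in W(y,2z-y)$, so (b) preserves the claim as well. The same argument shows that an early stop requires $Z_\delta=\emptyset$.

Consider the ratio $\rho=\|z-y\|^2/\delta^2$. By Lemma 2.5, it increases by at least $1/16$ in case (a). It does not decrease in case (b), because $\|z-y\|$ at least doubles, by (2.1).

Suppose that $\delta\le e(y)$ at the end. Then $q\in Z_\delta$, so there was no early stop. Also $\eta\le e(y)$, so $F(y)=e(y)\ge\mu/2$. The point $y+\frac{\delta}{e(y)}(q-y)$ lies in $Z_\delta$. Hence (2.1) and (1.4) give

$$\sqrt\rho\le\frac{\|q-y\|}{e(y)}\le\kappa(e(y))\le2\kappa(\mu).$$

Thus (a) occurred at most $64\kappa(\mu)^2<b$ times. Since $\delta$ stayed between $2^{-b}$ and $1$, case (b) occurred at most $b$ times. This contradicts the fact that $2b$ steps were made. □

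**4.2. Certifying a candidate.** Level methods obtain lower bounds from empty localization sets [13, 6]. We apply this idea to a system of two inequalities.

**Procedure CERTIFY$(w,f,h,b)$.** Put

$$\Phi(x)=\max\{\varphi(x)-f,\ g(x)-g(w)+3h\}.$$

Starting from $z=w$, make at most $b$ forcing steps for $\Phi$ with anchor $w$ and $\varepsilon=h/2$. *Accept* as soon as the set $E$ is empty.

An ε-subgradient of a function attaining the maximum is an ε-subgradient of $\Phi$. Each step therefore costs one oracle call.

**Lemma 4.2.** (i) *If $f\ge\varphi^*$ and CERTIFY accepts, then $(w,3h)$ is a certified pair.*

(ii) *Suppose that $f\geq\varphi^*$ and that the conclusions of Lemma 3.1 hold with $w$ in place of $w^+$. If $b\ge1100K(h)$, then CERTIFY accepts.*

*Proof.* (i) By Lemma 2.5, acceptance implies $\Phi>0$ on $C$, and in particular $\Phi(q)>0$. Since $\varphi(q)\le f$, we get $g(w)<g(q)+3h$.

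(ii) Let $x\in C$. By Lemma 3.1(ii), either $\varphi(x)>f+h$ or $g(x)\ge g(w)-2h$. In both cases

$$\Phi(x)\ge h.\tag{4.1}$$

From $f\le\varphi^*+2h$ and $g(w)\le g(q)+2h$ we get $F(x)\le\Phi(x)+2h\le3\Phi(x)$. Also $F(w)\le5h\le5\Phi(x)$. Applying (1.4) to $x$ and to $w$, we obtain

$$\|x-w\|\le8\,\omega(\Phi(x)).\tag{4.2}$$

Suppose that $b$ steps are made without acceptance. Assign a step to class $i$ if it starts at a point $z$ with $2^ih\le\Phi(z)<2^{i+1}h$. By (4.1), each step has a class $i\ge0$.

By Lemma 2.5, $\|z-w\|^2$ never decreases, and a step of class $i$ increases it by at least $(2^ih)^2/4$. Since $C$ has diameter at most $1$, only classes with $2^ih\le2$ occur. By (4.2), every step of class $i$ starts within distance $16\omega(2^ih)$ of $w$. The number of steps of class $i$ is therefore at most

$$1+1024\,\kappa(2^ih)^2\le1028\,\kappa(2^ih)^2.$$

Summing over $i$ gives $b\le1028K(h)$, a contradiction. □

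Part (i) does not use (1.4). An insufficient budget may therefore waste calls, but it cannot produce a false certificate.

## 5. A method that adapts to the modulus

Let $J\ge1$ and $b\ge0$ be integers, and put $m=\lfloor b/(J+3)\rfloor$. A *trial with parameters $(J,b)$* acts on a certified pair $(y,\eta)$. It does nothing if $m=0$, and otherwise proceeds as follows.

1. Compute $\delta$ by ESTIMATE$(y,\eta,b)$.
2. Put $w=y$. For $i=0,\dots,J+2$, let $(w,f)$ be the output of SWITCH$(w,2^{-i}\delta/10,m)$. Let $h=2^{-J-2}\delta/10$ be the last stepsize.
3. Run CERTIFY$(w,f,h,b)$. If it accepts and $\varphi(w)+3h<\varphi(y)+\eta$, replace $(y,\eta)$ by $(w,3h)$.

**Lemma 5.1.** *Let the problem belong to $\mathcal P(\omega)$. A trial makes at most $5b$ calls, leaves the pair certified, and does not increase its merit. Suppose that the merit before the trial is $\mu\le2$, and put $t=2^{-J}\mu$. If*

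$$b\ge c_1\max\{J\kappa(t)^2,\ K(t)\},\qquad c_1=10^7,$$

*then the merit after the trial is at most $t$.*

*Proof.* The three parts make at most $2b$, $2b$ and $b$ calls. The next two assertions follow from Lemma 4.2(i) and the replacement rule.

For the last assertion, note that $t\le\min\{1,\mu\}$. By Lemma 2.1 the hypotheses of Lemma 4.1 hold. Thus $F(y)\le\delta$ and $\mu/2\le\delta\le4\mu$, so that
$$t/80\le h\le t/10.$$
Moreover,
$$m\ge\frac b{4J}-1>400\cdot64\,\kappa(t)^2\ge400\,\kappa(10h)^2.$$
Since $\kappa$ is nonincreasing, Lemma 3.1 applies to each call of SWITCH in turn. Next, $1100K(h)\le1100\cdot80^2K(t)\le b$, so CERTIFY accepts by Lemma 4.2(ii). The pair $(w,3h)$ has merit at most $8h<t<\mu$, and it replaces $(y,\eta)$. □

**Algorithm 5.2.** Start with the certified pair $(y,\eta)=(x_0,1)$. For $k=0,1,2,\dots$, perform the following *epoch $k$*: for $i=k,k-1,\dots,0$, make two trials with

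$$J=2^i,\qquad b=\left\lfloor\frac{2^k}{(1+\min\{i,k-i\})^2}\right\rfloor.\tag{5.1}$$

Let $y_n$ denote the current point $y$ after $n$ oracle calls.

The algorithm stores a fixed number of vectors. Each step projects onto $C$, or onto the intersection of $C$ with at most two half-spaces after testing it for emptiness.

**Theorem 5.3.** *There is an absolute constant $c$ with the following property. Let $\omega$ be any modulus, let the problem belong to $\mathcal P(\omega)$, and let $0<t\le1$. Then Algorithm 5.2 satisfies*

$$F(y_n)\le t\qquad\text{and}\qquad\|y_n-q\|\le\omega(t)$$

*in each of the following cases:*

(i) *$n\ge c\,K(t)\log^2(2+\log(2/t))$;*

(ii) *$\omega$ is $\gamma$-regular and $n\ge c\,K(t)\log^2\big(3+\frac1{1-\gamma}\big)$;*

(iii) *$\omega(s)\le As$ for all $s$, and $n\ge c\,A^2\log^2(2A)\log(2/t)$.*

*In particular, $y_n\to q$ in norm, and in case (iii) the convergence is linear.*

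*Proof.* The merit $\mu$ is nonincreasing and at most $2$. It suffices to reach $\mu\le t$. By (5.1), epoch $k$ makes at most $10\cdot2^k\pi^2/3\le33\cdot2^k$ calls. Epochs $0,\dots,k$ together make at most $66\cdot2^k$ calls.

*Claim.* Let $D\ge0$, and suppose that $\mu\le2^Dt$ at the beginning of epoch $k$. If

$$2^k\ge128\,c_1K(t)\log^2(2+D),\tag{5.2}$$

then $\mu\le t$ at its end.

Since $\mu\le2$, we may assume that $D\le\log(2/t)\le2K(t)$. Put $\tau=t/4$ and $i_0=\lfloor\log(2+D)\rfloor$. Then $i_0\le k$. By (5.1) and (5.2), every trial with $i\le i_0$ has
$$b\ge16c_1K(t)\ge c_1K(\tau).$$

Suppose that such a trial starts with $\mu\ge4^J\tau$. Then $t'=2^{-J}\mu\ge2^J\tau$, and hence

$$K(t')\le K(\tau),\qquad J\kappa(t')^2\le\sum_{l=0}^{J-1}\kappa(2^l\tau)^2\le K(\tau).$$

By Lemma 5.1, the trial divides $\mu$ by at least $2^J$. Consequently, if $\mu<16^J\tau$ before the two trials with $J=2^i$, then after them
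$$\mu<4^J\tau=16^{J/2}\tau.$$
The premise holds for $i=i_0$, because $\mu\le2^{D+2}\tau$ and $D+2<2^{i_0+1}$. Descending to $i=0$, we end with $\mu<4\tau=t$. This proves the claim.

(i) Apply the claim with $D=\log(2/t)$ and the least $k$ satisfying (5.2).

(ii) Put $D=1/(1-\gamma)$. We show by induction on $k$ that $\mu\le t$ at the end of epoch $k$, for every $t\in(0,1]$ with

$$2^k\ge128\,c_1K(t)\log^2(3+D).\tag{5.3}$$

For $k=0$ there is no such $t$. Let $k\ge1$ and let (5.3) hold. If $2^Dt\le1$, then $K(2^Dt)\le K(t)/4$ by Lemma 2.1(iii). The induction hypothesis then gives $\mu\le2^Dt$ at the beginning of epoch $k$. If $2^Dt>1$, then $\mu\le2\le2^{D+1}t$. In both cases the claim applies with $D+1$ in place of $D$. Taking the least $k$ satisfying (5.3) proves (ii).

(iii) Let $s$ be the least positive integer with $2^s\ge10c_1A^2(1+s)^2$. Then $2^s=O(A^2\log^2(2A))$. In epoch $k\ge s$, consider a trial with $J=2^{k-s}$. By (5.1) it has $b\ge5c_1A^2J$.

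If $\mu\ge2^{-J}$ before this trial, then $t'=2^{-J}\mu\ge4^{-J}$. Since $\kappa\le A$, and $\kappa(r)=1/r$ for $r>1$, we get
$$K(t')\le A^2(2J+1)+\tfrac43\le5A^2J.$$
So Lemma 5.1 applies and gives $\mu\le2^{1-J}$. If $\mu<2^{-J}$ before the trial, this bound already holds. It remains to take the least $k\ge s$ with $2^{k-s}\ge\log(2/t)$. □

**Remark 5.4.** Sections 3–5 use the Lipschitz property only through two consequences. The oracle's ε-subgradients on $C$ have norm at most $1$, where always $\varepsilon\le1$, and the oscillations of $\varphi$ and $g$ on $C$ are at most $1$. After rescaling, these sections therefore apply whenever both functions satisfy the boundedness hypothesis of Theorem 1.1 with a known bound on $C$.

## 6. Optimality

A *deterministic method* chooses each query, and its output, as a function of the earlier answers. The following bound uses a resisting oracle [17]. Hard functions with prescribed growth are constructed in [16, 21]; we give a direct construction suited to the class $\mathcal P(\omega)$.

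**Theorem 6.1.** *Let $H$ be infinite-dimensional, let $C$ be the closed ball of radius $1/2$ about $x_0$, and let $g$ be convex and $1$-Lipschitz. Let $\omega$ be a modulus, $0<t\le1/16$ and $n\le K(t)/768$. For every deterministic method there are a function $\varphi$, giving a problem in $\mathcal P(\omega)$, and an oracle returning exact subgradients, such that the output $y$ after $n$ calls satisfies*

$$\varphi(y)-\varphi^*>t\qquad\text{and}\qquad\|y-q\|>\omega(t)/4.$$

*Proof.* We may take $x_0=0$. For $r\ge0$ define

$$G(r)=\sup_{0<s\le1/16}\frac{(2r-\omega(s))_+}{\kappa(s)}.$$

This function is convex, nondecreasing and $\frac18$-Lipschitz. It vanishes at $0$ and is positive elsewhere. For $0<s\le1/16$,

$$r>\omega(s)\ \Longrightarrow\ G(r)>s,\qquad r\le\omega(s)/2\ \Longrightarrow\ G(r)\le s.\tag{6.1}$$

The first implication is clear. In the second, only parameters $s'<s$ contribute to the supremum, and each contributes at most $2r/\kappa(s)\le s$.

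*Choice of coefficients.* Put $t_i=2^it$, and let $I$ be the largest index with $t_I\le1/16$. Let $\omega_i=\omega(t_i)$ for $0\le i\le I$, and $\omega_{-1}=0$. Set

$$n_i=\left\lfloor\frac{\omega_i^2-\omega_{i-1}^2}{64t_i^2}\right\rfloor,\qquad N=\sum_{i=0}^In_i,\qquad\Sigma=\sum_{i=0}^I\kappa(t_i)^2.$$

For $i\le I$ we have $\kappa(t_i)\ge16$, so $I+1\le\Sigma/256$. Also $K(t)\le\Sigma+\frac43\kappa(t_I)^2\le3\Sigma$. It follows that

$$N\ge\frac1{64}\cdot\frac34\Sigma-(I+1)\ge\frac\Sigma{128}\ge\frac{K(t)}{384}\ge2n,\qquad n_0\ge\frac{\kappa(t)^2}{80}.\tag{6.2}$$

Let $a_1\ge\dots\ge a_N$ be the list in which $4t_i$ occurs $n_i$ times, and put $\tau_k=(\sum_{l\ge k}a_l^2)^{1/2}$. If $a_k=4t_i$, then
$$\tau_k^2\le\sum_{j\le i}16t_j^2n_j\le\omega_i^2/4.$$
By (6.1),

$$G(\tau_k)\le a_k/4,\qquad\tau_1\le1/2.\tag{6.3}$$

*The function.* Let $\xi_1,\dots,\xi_N$ be orthonormal vectors, to be chosen below, and put $q=\sum_ka_k\xi_k\in C$. Let $Q_k$ be the orthogonal projection onto $\{\xi_k,\dots,\xi_N\}^\perp$. For $k\le N$ define

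$$T_k(x)=G\Big(\sqrt{\|Q_k(x-q)\|^2+\tau_k^2}\Big)+\frac12\langle\xi_k,q-x\rangle-\frac{a_k}4,$$

and let

$$T_{N+1}(x)=G(\|x-q\|),\qquad\varphi=\max_{k\le N+1}T_k.$$

The function $\varphi$ is convex and $1$-Lipschitz. By (6.3), $\varphi(q)=0$. Since $\varphi\ge T_{N+1}$, we have $S=\{q\}$ and $\varphi^*=0$. The first implication in (6.1) gives $\|x-q\|\le\omega(\varphi(x))$ when $0<\varphi(x)\le1/16$. For the other points of $C$ this inequality is trivial. Thus the problem belongs to $\mathcal P(\omega)$.

At a point $x$, the oracle returns a subgradient of the first $T_k$ that attains the maximum, computed with the right derivative of $G$. For $g$ it uses any fixed selection.

*Choice of the vectors.* Let $p_1,\dots,p_n$ be the queries and let $p_{n+1}=y$. We choose each $\xi_k$ orthogonal to the earlier vectors $\xi_j$ and to all $p_l$ with $l\le k$. To see that this is possible, we check that the answer at $p_l$ depends only on $\xi_1,\dots,\xi_l$.

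Since $p_l\perp\xi_k$ for $k\ge l$, we have

$$T_k(p_l)=G(\|p_l-q\|)+a_k/4,\qquad l\le k\le N.\tag{6.4}$$

These values are nonincreasing in $k$ and exceed $T_{N+1}(p_l)$. So the first maximizing index is at most $l$. For $k\le l$,

$$Q_k(p_l-q)=p_l-\sum_{k\le j<l}\langle p_l,\xi_j\rangle\xi_j-\sum_{j<k}a_j\xi_j,\qquad\langle\xi_k,q-p_l\rangle=a_k-\langle\xi_k,p_l\rangle.$$

Hence the value and the chosen subgradient of $T_k$ at $p_l$ involve only $\xi_1,\dots,\xi_l$, as required.

*Conclusion.* By (6.2), $N-n\ge N/2\ge n_0/2$. As $y\perp\xi_k$ for $k>n$,

$$\|y-q\|^2\ge\tau_{n+1}^2\ge8n_0t^2\ge\omega(t)^2/10.$$

By (6.4), $\varphi(y)\ge T_{n+1}(y)>a_{n+1}/4\ge t$. □

**Corollary 6.2.** *Let $H$ be infinite-dimensional and let $\omega$ be $\gamma$-regular. For $n\ge1$, let $t_n>0$ be the solution of $\omega(t_n)=t_n\sqrt n$. On $\mathcal P(\omega)$, the least worst-case values of $\|y-q\|$ and $F(y)$ attainable by deterministic methods with $n$ calls are $\omega(t_n)$ and $t_n$, up to factors depending only on $\gamma$. Algorithm 5.2 attains both, for all such $\omega$ and all $n$ simultaneously.*

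*Proof.* The function $\kappa$ is continuous and decreases strictly from $\infty$ to $0$. So $t_n$ is well defined, and $t_n\le1$.

By Theorem 5.3(ii) and Lemma 2.1(iii), there is $a_\gamma\ge1$ such that $F(y_n)\le t$ whenever $n\ge a_\gamma\kappa(t)^2$. (For $t>1$ this is trivial.) The condition holds for $t=\lambda t_n$ with $\lambda^{2-2\gamma}=a_\gamma$, and then $\|y_n-q\|\le\lambda\omega(t_n)$.

For the lower bound, take $t=t_n/\lambda$ with $\lambda^{2-2\gamma}=768$. Then $t\le1/16$, $K(t)\ge\kappa(t)^2\ge768n$, and $\omega(t)\ge\omega(t_n)/\lambda$. Apply Theorem 6.1. □

**Remark 6.3.** For $\omega(t)=\min\{1,At^\gamma\}$ with $A\ge16$ and $0<\gamma<1$, the optimal errors for large $n$ are

$$\|y_n-q\|\asymp A^{\frac1{1-\gamma}}\,n^{-\frac{\gamma}{2-2\gamma}},\qquad F(y_n)\asymp A^{\frac1{1-\gamma}}\,n^{-\frac1{2-2\gamma}}.$$

The hard functions in Theorem 6.1 have a unique minimizer. Thus, in the worst case over $\mathcal P(\omega)$, selecting among many minimizers costs no more, up to constants, than finding a unique minimizer with the same modulus.

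## 7. Conclusions

For Lipschitz convex problems on bounded subsets of an infinite-dimensional Hilbert space, the deterministic oracle complexity of approximating a selected minimizer in norm is given, up to constants, by the sum $K(t)$ formed from its stability modulus (Theorems 3.2 and 6.1). For the nearest minimizer, which is the target of the anchored viscosity, forcing and CQ algorithms in [9], such a modulus always exists.

Algorithm 5.2 combines viscosity steps with forcing steps and uses neither the modulus nor the optimal value. It is optimal in order for every regular modulus and converges linearly for linear moduli (Theorem 5.3 and Corollary 6.2). For general moduli, we have not determined whether its extra factor of order $(\log\log(1/t))^2$ can be removed. The numerical constants are large and have not been optimized.

## References

[1] W. van Ackooij, J.Y. Bello Cruz, W. de Oliveira, *A strongly convergent proximal bundle method for convex minimization in Hilbert spaces*, Optimization, **65**(2016), 145-167.

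[2] Ya.I. Alber, A.N. Iusem, M.V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program., **81**(1998), 23-35.

[3] J.Y. Bello Cruz, A.N. Iusem, *A strongly convergent method for nonsmooth convex minimization in Hilbert spaces*, Numer. Funct. Anal. Optim., **32**(2011), 1009-1018.

[4] J.Y. Bello Cruz, W. de Oliveira, *Level bundle-like algorithms for convex optimization*, J. Global Optim., **59**(2014), 787-809.

[5] P. Chen, X. Shi, R. Jiang, J. Wang, *Penalty-based methods for simple bilevel optimization under Hölderian error bounds*, Adv. Neural Inf. Process. Syst., **37**(2024).

[6] Y. Chen, G. Lan, Y. Ouyang, W. Zhang, *Fast bundle-level type methods for unconstrained and ball-constrained convex optimization*, arXiv:1412.2128, 2014.

[7] L. Doron, S. Shtern, *Methodology and first-order algorithms for solving nonsmooth and non-strongly convex bilevel optimization problems*, Math. Program., **201**(2023), 521-558.

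[8] H.W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[9] Y. Fu, H.K. Xu, *Strong convergence of projected subgradient methods in infinite-dimensional Hilbert spaces*, Fixed Point Theory, **26**(2025), no. 2, 497-516.

[10] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thèse, Université de Paris, 1968.

[11] B. Hofmann, B. Kaltenbacher, C. Pöschl, O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems, **23**(2007), 987-1010.

[12] L. Jiang, K. Tang, Z. Zhang, *Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness*, arXiv:2607.11878, 2026.

[13] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov, *New variants of bundle methods*, Math. Program., **69**(1995), 111-147.

[14] H.-L. Li, X. He, Y.-B. Xiao, *Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm*, arXiv:2612.10930, 2026.

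[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[16] A.S. Nemirovskii, Yu.E. Nesterov, *Optimal methods of smooth convex minimization*, USSR Comput. Math. Math. Phys., **25**(1985), no. 2, 21-30.

[17] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] B.T. Polyak, *A general method of solving extremum problems*, Soviet Math. Dokl., **8**(1967), 593-597.

[19] V. Roulet, A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., **30**(2020), 262-289.

[20] M.V. Solodov, B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., **87**(2000), 189-202.

[21] A.L. Wang, *Optimal subgradient methods for Lipschitz convex optimization with error bounds*, arXiv:2512.13863, 2025.

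[22] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, Adv. Neural Inf. Process. Syst., **37**(2024).
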